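\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}

\title{Tight Bounds for Constrained $k$-Center Clustering:\\ The Limits of a Local Search Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-center problem can be approximated within a factor of $2$, and this remains true when disjoint cannot-link (CL) sets are given as background knowledge. Jia et al.\ recently claimed the same ratio for a local search algorithm, which opens centers through maximum matchings and then reduces their number by swaps. We show that this claim is false and that the ratio of their algorithm is $2^{\Theta(k)}$. We then determine how far the algorithm can be improved. Suppose that it may try every threshold, use swaps of any constant size, and choose each matching by an arbitrary deterministic rule that sees the distances among the current CL set and its neighboring centers. The best ratio attainable in this way is $\Theta(k)$, and an explicit polynomial-time rule attains $2k$. Finally, a rule that remembers all earlier CL sets still needs a threshold of $\Omega(\log k)$ times the optimal radius, as does every deterministic online algorithm that never closes a center. All the lower bounds are unconditional.
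\end{abstract}

\section{Introduction}
In $k$-center clustering, one chooses $k$ data points as centers so that the largest distance from a point to its center is as small as possible. Simple greedy and threshold algorithms achieve ratio $2$ \citep{gonzalez,hs}, and no smaller ratio is possible unless $\mathcal P=\mathcal{NP}$ \citep{hsu}. Data often come with side information as well. The must-link (ML) and cannot-link (CL) constraints of \citet{wagstaff} express it by requiring certain points to be clustered together or apart.

For disjoint CL sets, \citet{jia} asked whether local search can give a constant ratio, and proposed an algorithm called LSCKC. Given a distance threshold, it matches each CL set to the open centers and opens the unmatched points. It then exchanges two centers for one as long as it can. Their Theorem~9 states that at most $k$ centers remain whenever the threshold is at least twice the optimal radius. This paper disproves that theorem and determines what can be achieved by strengthening the matching step, the swaps and the choice of threshold.

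\paragraph{Related Work}
With arbitrary CL constraints, even feasibility is $\mathcal{NP}$-complete \citep{davidson}. For disjoint CL sets, \citet{guo24,guo25} obtained ratio $2$ with \emph{reverse dominating sets}: a subset of a CL set that violates Hall's condition replaces all of its neighboring centers. Our results do not affect that algorithm, and our $2k$ upper bound adapts its exchange argument.

Local search with small swaps gives constant ratios for $k$-median and facility location \citep{arya}. For $k$-center, the closest negative result is due to \citet{hk}, who showed that the ratio of the reverse greedy algorithm lies between $2k-2$ and $2k$. Their lower bound concerns one algorithm with unfavorably broken ties, whereas ours must defeat every rule in a class. Our bound for rules with memory uses the discarding argument familiar from cup games \citep{ds}; see \citet{jkl} for cup games with inexact information. We know of no earlier counterexample to LSCKC.

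\paragraph{Our Results and Contribution}
A maximum matching is rarely unique, so LSCKC needs a \emph{rule} that decides which points stay unmatched. The key idea of our lower bounds is to show the rule two groups of points that it cannot tell apart. It then leaves some optimal clusters without a center, and each repetition moves the neglected clusters farther away. Finally, CL pairs placed in these clusters lock the open centers against all small swaps. Let $opt$ be the optimal radius and $t$ the number of points that a swap may add, so that LSCKC has $t=1$. Our contributions are the following:
\begin{itemize}
\item Prove that every \emph{local} rule has ratio at least $\frac12\lfloor k/(t+3)\rfloor$, even if all thresholds are tried and the best solution is kept (Thm.~\ref{thm:lower}). A local rule sees all distances among the current CL set and its neighboring centers, and its running time is unrestricted.
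\item Give a polynomial-time local rule with ratio $2k$ (Thm.~\ref{thm:upper}). For every constant $t$, the best ratio of a local rule is therefore $\Theta(k)$.
\item Show that LSCKC itself, with its unweighted matching and its threshold search, has ratio $2^{\Theta(k)}$. Already for $k=8$, no multiple of $opt$ is a safe threshold (Thm.~\ref{thm:blind}).
\item Prove that rules with memory can fail at threshold $\Omega(\log(k/t))\cdot opt$ (Thm.~\ref{thm:online}). This yields an $\Omega(\log k)$ lower bound for all deterministic online algorithms that open centers irrevocably, even if they know $opt$ (Cor.~\ref{cor:online}).
\end{itemize}

\section{Preliminary}
An instance consists of a finite metric space $(P,d)$, an integer $k$, and a family $\mathcal Y$ of pairwise disjoint CL sets $Y\subseteq P$ with $|Y|\le k$. We do not need ML constraints. The set $P$, the family $\mathcal Y$ and each CL set are given as lists. Unconstrained points are treated as singleton CL sets and come last in $\mathcal Y$.

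For a center set $C\subseteq P$ and a threshold $\eta\ge0$, let $G_\eta(C,Y)$ be the bipartite graph that joins $c\in C$ to $y\in Y$ when $d(c,y)\le\eta$. A point of $C\cap Y$ appears on both sides and is marked as such. We call $C$ \emph{$\eta$-feasible} if, for each $Y\in\mathcal Y$, this graph has a matching that covers $Y$. The \emph{radius} of $C$ is the least such $\eta$, and $opt$ is the least radius of a set of at most $k$ centers. A \emph{dominating matching set} (DMS) of \citet{jia} is a feasible set for which the points of $C\cap Y$ can moreover be matched to themselves.

\paragraph{The Local Search Framework}
We study Alg.~\ref{alg:ls}. Its output is always $\eta$-feasible, and a run \emph{succeeds} if the output has at most $k$ centers. LSCKC \citep[Alg.~3]{jia} has $t=1$ and permits only some of the swaps of Stage~2; for example, it never removes a center of Stage~1(a). Such restrictions do not affect our theorems, because no swap exists in our lower bounds and none is needed in our upper bounds. For the same reason, Stage~2 may equally test for a DMS.

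\begin{algorithm}[t]
\small
\caption{Local search framework for CL $k$-center.}
\label{alg:ls}
\KwIn{An instance, a threshold $\eta$, a swap size $t\ge1$ and a rule.}
\KwOut{An $\eta$-feasible center set $C$.}
\tcp{Stage 1(a)}
Set $C\gets\emptyset$. For each $p\in P$ in order, add $p$ to $C$ if $d(p,C)>\eta$\;
\tcp{Stage 1(b)}
\For{each $Y\in\mathcal Y$ in order}{
Let the rule choose a maximum matching of $G_\eta(C,Y)$ that covers the points of $Y$ already in $C$\;
Append the unmatched points of $Y$ to $C$\;}
\tcp{Stage 2}
\While{some $\eta$-feasible $C'$ has $|C'|<|C|$ and $|C'\setminus C|\le t$}{Set $C\gets C'$\;}
Return $C$.
\end{algorithm}

\begin{defn}(Rules)
A rule is a deterministic function that identifies points by their places in the lists. It is
\begin{itemize}
\item \emph{blind} if it sees only $G_\eta(C,Y)$, with the isolated centers deleted;
\item \emph{local} if it also sees all distances among the vertices of that graph;
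\item \emph{online} if it sees $k$, $\eta$, $opt$, and all distances among $C$ and the CL sets up to and including $Y$.
\end{itemize}
\end{defn}

LSCKC computes its matchings by the Hopcroft--Karp algorithm, which gives a blind rule. Minimum-weight, bottleneck and farthest-point choices give local rules.

\section{Tight Bounds for CL $k$-Center}
In this section, we first explain why swaps can get stuck. We then construct the hard instance for local rules and give a rule that matches it. Lastly, we consider the search for a threshold.

\subsection{Local Optima for CL $k$-Center}
A DMS is \emph{single-swap free} (an SF-DMS) if removing two centers and adding one point never gives a DMS. The analysis of \citet{jia} rests on their Lemma~8, by which an SF-DMS wrt $2opt$ has at most $k$ centers. A standard example of a large minimal dominating set, the product of two cliques, contradicts this.

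\begin{prop}
For every $N\ge4$, there is an instance with $k=3$ and singleton CL sets that has an SF-DMS of size $N$ wrt $2opt$.
\end{prop}
\begin{proof}
Arrange $3N$ points in $N$ rows and three columns. Two points are at distance $1$ if they share a column, $2$ if they share a row, and $3$ otherwise. This is a metric with $opt=1$, and the first column is a DMS wrt $2$. Removing two of its points uncovers the other four points of their rows. Only a point of the same row is within distance $2$ of two points of a row, so one new center cannot cover all four.
\end{proof}

The induction in that lemma deletes some optimal clusters together with one center from each, and assumes that the remaining centers serve the remaining points. Here the deleted center also serves points outside its own cluster. This example does not yet refute LSCKC, since Stage~1 would not produce it. To trap the actual output of Stage~1, we use CL pairs.

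\begin{lem}\label{lem:lock}
Let $h\in C_0\subseteq C$ with $|C_0|\ge2$, and let $B_1,\dots,B_{t+2}$ be disjoint subsets of $P\setminus C$. Suppose that, for each $c\in C_0\setminus\{h\}$ and each $i<i'$, there is a CL pair such that only points of $B_i\cup B_{i'}\cup\{h,c\}$ lie within distance $\eta$ of either of its members. Then every $\eta$-feasible $C'$ with $|C'\setminus C|\le t$ contains $C_0$.
\end{lem}
\begin{proof}
The set $C'$ meets at most $t$ of the sets $B_i$, so it misses some $B_i\cup B_{i'}$. The pair for $(c,i,i')$ needs two centers, and these must be $h$ and $c$.
\end{proof}

\subsection{Lower Bound for Local Rules}
Fix a local rule, let $m=t+3$, and assume $L=\lfloor k/m\rfloor\ge2$.

\subsubsection{The Instance}
The points are divided into $k$ \emph{blocks}. There are $m$ blocks of each \emph{level} $2,\dots,L$, and the remaining blocks, at least $m$ of them, have level $1$. A point has the level of its block. Two points of the same block are at distance $2$. For $x,y$ in different blocks, let $H(x,y)$ be the maximum of $2$ and their levels, and set
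\begin{equation}\label{eq:metric}
d(x,y)=\max\{2,\;H(x,y)+\varepsilon(x,y)\},
\end{equation}
where the symmetric values $\varepsilon(x,y)\in\{-1,0,1\}$ are chosen below.

Every choice gives a metric. Only a pair $x,y$ in different blocks needs checking, and we may assume that the level of $x$ is at least that of $y$. Write $H=H(x,y)$. A third point $z$ has $d(x,z)\ge H-1$ if it is outside the block of $x$, and $d(z,y)\ge H-1$ otherwise. All distances are at least $2$, so $d(x,z)+d(z,y)\ge H+1\ge d(x,y)$.

We begin with two kinds of points.
\begin{itemize}
\item Each block has one unconstrained \emph{root}. The roots come first in $P$, starting with a root $h$ of level $1$.
\item The first CL sets are $Y_1,\dots,Y_L$. The set $Y_j$ has one new point in each block of level at most $j$.
\end{itemize}
We set $\varepsilon(x,y)=-1$ if, for some $j$, the point $x\in Y_j$ has level $j$ and $y\in\{h\}\cup Y_1\cup\dots\cup Y_j$. All other pairs of these points have $\varepsilon=0$. Thus a block looks one step closer when it first appears.

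The \emph{reference run} starts from $A_0=\{h\}$ and applies the rule to $Y_1,\dots,Y_L$, with every bipartite graph complete. Let $A_j$ be its center set after $Y_j$. Then $|A_j|=|Y_j|$ for $j\ge1$.

\begin{lem}\label{lem:twins}
The sets $Y_j$ can be listed so that, for each $j\ge2$, the set $A_j$ contains no point of level $j$.
\end{lem}
\begin{proof}
List $Y_1$ arbitrarily, and suppose that the lists before $Y_j$ are fixed. Let $Q$ consist of the points of $Y_j$ of levels $j-1$ and $j$. We claim that $d(x,y)=\max\{2,j-1\}$ for all $x\in Q$ and $y\in A_{j-1}\cup Y_j$ with $y\ne x$. For $j=2$, all these distances equal $2$. For $j\ge3$, the set $A_{j-1}$ has no point of level $j-1$ or $j$, so $x$ and $y$ are in different blocks. There are two cases:
\begin{enumerate}
\item[(a)] If $x$ or $y$ has level $j$, then $H=j$ and $\varepsilon=-1$.
\item[(b)] Otherwise, $H=j-1$ and $\varepsilon=0$.
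\end{enumerate}
This proves the claim. Hence permuting $Q$ within the list $Y_j$ changes neither the input of the rule nor the places that it opens. The rule opens $|Y_j|-|A_{j-1}|=m$ places, while $|Q|\ge2m$. We put the $m$ points of level $j$ in unopened places.
\end{proof}

We complete the instance with CL pairs. For $\ell=2,\dots,L$ in turn, write $B_1,\dots,B_m$ for the blocks of level $\ell$ and append the following sets of new points.
\begin{itemize}
\item One \emph{trigger pair}, with a point in $B_{m-1}$ and a point in $B_m$. Both have $\varepsilon=0$ to $h$. Let $z_\ell$ be the point that the rule opens when $h$ is the only center adjacent to this pair and is adjacent to both points. Name the blocks so that $z_\ell\in B_m$.
\item One \emph{lock pair} for each $c\in(A_\ell\cup\{z_\ell\})\setminus\{h\}$ and each $i<i'\le t+2$, with a point in $B_i$ and a point in $B_{i'}$. Both have $\varepsilon=0$ to $h$ and to $c$.
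\end{itemize}
Every other value of $\varepsilon$ that involves a trigger or lock point equals $1$.

Each CL set meets each block at most once, so the blocks form a valid clustering of radius $2$. Since $|P|>k$, we have $opt=2$.

\subsubsection{Analysis of the Runs}
For $2\le\ell\le L$, we say that a threshold $\eta\ge2$ has \emph{level $\ell$} if all $x,y$ in different blocks satisfy
\begin{equation}\label{eq:level}
\begin{aligned}
d(x,y)&\le\eta &&\text{if } H<\ell,\text{ or if } H=\ell\text{ and }\varepsilon\le0,\\
d(x,y)&>\eta &&\text{if } H=\ell\text{ and }\varepsilon=1,\text{ or if } H>\ell\text{ and }\varepsilon\ge0.
\end{aligned}
\end{equation}
By Eq.~(\ref{eq:metric}), every $\eta\in[\ell,\ell+1)$ has level $\ell$.

\begin{lem}\label{lem:run}
If $\eta$ has level $\ell$, then Alg.~\ref{alg:ls} returns $k+1$ centers.
\end{lem}
\begin{proof}
Call a block or a point \emph{high} if its level exceeds $\ell$. Every point that is not high is within distance $\eta$ of $h$. The points within distance $\eta$ of a high root are exactly those of its block. So Stage~1(a) opens $h$ and the high roots. Stage~1(b) then proceeds as follows.
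\begin{enumerate}
\item[(a)] For $j\le\ell$, the set $Y_j$ is completely joined to $A_{j-1}$ and has no edge to a high root. The rule therefore receives the same input as in the reference run. After $Y_\ell$, the centers are $A_\ell$ and the high roots, $k$ in total.
\item[(b)] For $j>\ell$, the high points of $Y_j$ can be matched to their roots, and its other $|Y_\ell|$ points to $A_\ell$. Nothing is opened.
\item[(c)] A pair of level below $\ell$ can be matched to any two points of $A_1$. A pair of level above $\ell$ can be matched to its roots. Nothing is opened.
\item[(d)] By Lem.~\ref{lem:twins}, no block of level $\ell$ contains a center when the trigger pair of level $\ell$ is processed. Its only neighbor is $h$, so $z_\ell$ is opened.
\item[(e)] A lock pair of level $\ell$ can be matched to $h$ and its center $c$. The roots are already covered. Nothing more is opened.
\end{enumerate}
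Stage~1 thus ends with a set $C$ of $k+1$ centers. Let $C'$ be $\eta$-feasible with $|C'\setminus C|\le t$. By Eq.~(\ref{eq:level}), the lock pairs of level $\ell$ satisfy the hypothesis of Lem.~\ref{lem:lock} with $C_0=A_\ell\cup\{z_\ell\}$. Hence $C'\supseteq C_0$. To cover the high roots, $C'$ must also meet each high block. So $|C'|\ge k+1$, and Stage~2 makes no swap.
\end{proof}

\begin{thm}\label{thm:lower}
For every $t\ge1$, every $k\ge2(t+3)$ and every local rule, there is one instance on which, at every threshold, Alg.~\ref{alg:ls} returns either more than $k$ centers or a set $C$ with
\[\max_{p\in P}d(p,C)\ \ge\ \frac12\Big\lfloor\frac{k}{t+3}\Big\rfloor\cdot opt.\]
\end{thm}
\begin{proof}
If $\eta<2$, the only feasible set is $P$. If $2\le\eta<L+1$, Lem.~\ref{lem:run} applies. If $\eta\ge L+1$, all graphs are complete and Stage~1 returns $A_L$. Stage~2 cannot shrink it, because $|Y_L|=k$. By Lem.~\ref{lem:twins}, a root of level $L$ is at distance $L=(L/2)\,opt$ from $A_L$.
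\end{proof}

One might instead start Stage~1(a) from a largest CL set, as \citet[Alg.~1]{jia} do when $\mathcal Y$ is not ignored. This changes only the constant. Add a CL set of $k+1$ new points, at a common large distance $\Lambda$ from each other and from $P$, and allow $2k+1$ centers. For $\eta<\Lambda$, the run on $P$ is unchanged. For $\eta\ge\Lambda$, the output consists of the new points and has radius $\Lambda$.

\subsection{A Local Rule with Ratio $2k$}
Fix $C$ and $Y$. An \emph{$r$-circuit} is an inclusion-minimal subset $S\subseteq Y$ that no matching of $G_r(C,Y)$ covers. By Hall's theorem, $S$ has exactly $|S|-1$ neighbors, and $S\setminus\{y\}$ can be matched onto them for every $y\in S$.

Every $r$-circuit contains an $r'$-circuit for each $r'\le r$, and a $0$-circuit is a single point outside $C$. So if an $\eta$-circuit exists, some point lies in a circuit at \emph{every} radius up to $\eta$. Alg.~\ref{alg:rule} opens such points. Deleting a point of an $\eta$-circuit preserves the maximum matching size, since the matchable subsets of $Y$ form a matroid. Alg.~\ref{alg:rule} is therefore a valid local rule. It takes polynomial time, as a circuit is found by deleting points one at a time while the set remains unmatchable.

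\begin{algorithm}[t]
\small
\caption{The nested circuit rule.}
\label{alg:rule}
\KwIn{The graph $G_\eta(C,Y)$ with its edge lengths.}
\KwOut{A maximum matching.}
Set $Z\gets Y$\;
\While{no matching covers $Z$}{
Set $S\gets Z$\;
\For{each $r$ among the edge lengths and $0$, in decreasing order}{Replace $S$ by an $r$-circuit contained in $S$\;}
Remove the single point of $S$ from $Z$\;}
Return a matching that covers $Z$.
\end{algorithm}

\begin{thm}\label{thm:upper}
If $\eta\ge2k\cdot opt$, then Alg.~\ref{alg:ls} with the rule of Alg.~\ref{alg:rule} succeeds.
\end{thm}
\begin{proof}
Let $O$ be an optimal center set, and let $o(p)\in O$ be the center of $p$ in an optimal assignment. Consider the points opened in Stage~1(b) one at a time, in the order in which Alg.~\ref{alg:rule} removes them. We show that, after $j\le k$ openings, there is an injection $\phi$ from the open centers to $O$ such that
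\begin{equation}\label{eq:inv}
d(c,\phi(c))\le(2j+1)\,opt\quad\text{for every open center }c,
\end{equation}
and $\phi(w)=o(w)$ for every $w$ opened for the current CL set. For $j=0$ we take $\phi=o$, since the centers of Stage~1(a) are more than $2opt$ apart.

Suppose that the claim holds for some $j<k$ and that $y\in Y$ is opened next. Let $C$ be the center set before $Y$ was processed, and let $W$ be the points already opened for $Y$. Put $r=(2j+2)\,opt\le\eta$. The graph $G_r(C,Y)$ is one of those examined by Alg.~\ref{alg:rule}, so $y$ lies in an $r$-circuit $S\subseteq Y\setminus W$. Let $N\subseteq C$ be its set of neighbors in that graph.

No center outside $N$ is mapped into $o(S)$:
\begin{enumerate}
\item[(a)] If $c\in C$ and $\phi(c)=o(x)$ with $x\in S$, then Inequality~(\ref{eq:inv}) gives $d(c,x)\le r$, so $c\in N$.
\item[(b)] If $w\in W$, then $\phi(w)=o(w)\notin o(S)$, because $o$ is injective on $Y$.
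\end{enumerate}
Match $S\setminus\{y\}$ onto $N$. Whenever $c$ is matched to $x$, redefine $\phi(c)=o(x)$, and also set $\phi(y)=o(y)$. The map remains injective, and each new distance is at most $r+opt=(2j+3)\,opt$. This proves the claim.

Stage~1(a) opens at least one center. A $k$th opening in Stage~1(b) would thus give an injection of more than $k$ centers into $O$. So there are fewer than $k$ openings, the injection exists at the end of Stage~1, and at most $k$ centers are open.
\end{proof}

\subsection{Without Knowing $opt$}
Let $\Psi=\{d(p,q)\mid p,q\in P\}$, so that $opt\in\Psi$. We may run Alg.~\ref{alg:ls} at $\eta=2kr$ for $r\in\Psi$ in increasing order, and stop at the first success. Thms.~\ref{thm:lower} and~\ref{thm:upper} then give the following.

\begin{corollary}
For each constant $t$, the best approximation ratio of Alg.~\ref{alg:ls}, over all local rules and all ways of choosing the threshold, is $\Theta(k)$.
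\end{corollary}

LSCKC uses a blind rule and returns the first successful run among the thresholds $2r$ with $r\in\Psi$. This is much worse.

\begin{thm}\label{thm:blind}
Fix any blind rule.
\begin{enumerate}
\item[(a)] For $k=2t+6$ and every $\rho\ge2$, Alg.~\ref{alg:ls} fails at $\eta=\rho\cdot opt$ on some instance.
\item[(b)] For $k\ge2t+6$, returning the first successful run among the thresholds $2r$, $r\in\Psi$, has approximation ratio at least $2^{\lfloor k/(t+3)\rfloor-2}$ and at most $2^{6k}$.
\end{enumerate}
In particular, the ratio of LSCKC is $2^{\Theta(k)}$.
\end{thm}
\begin{proof}
Take the instance constructed above for this rule. Choose numbers $\lambda_j\ge2$ and $w_j\in(0,1]$ for $2\le j\le L$, with $\lambda_j+w_j\le\lambda_{j+1}$ for $j<L$. For points in different blocks, replace Eq.~(\ref{eq:metric}) by
\[d(x,y)=\begin{cases}\lambda_H&\text{if }\varepsilon\le0,\\ \lambda_H+w_H&\text{if }\varepsilon=1.\end{cases}\]
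This is again a metric: a two-step path from $x$ to $y$ has one step of length at least $\lambda_H$ and another of length at least $2$. We still have $opt=2$.

A blind rule makes the same choices as before in the reference run and on the trigger pairs. Every $\eta\in[\lambda_\ell,\lambda_\ell+w_\ell)$ satisfies Eq.~(\ref{eq:level}). The proof of Lem.~\ref{lem:run} uses nothing else about the distances, so all these thresholds fail. Taking $L=2$ and $\lambda_2=2\rho$ proves~(a).

For the lower bound in (b), take $\lambda_j=2^{j-1}$ and $w_j=3^{j-L}$. The threshold $0$ fails, and every other threshold tried is $2\lambda_j$ or $2\lambda_j+2w_j$ for some $j$. If $j<L$, it lies in $[\lambda_{j+1},\lambda_{j+1}+w_{j+1})$ and fails. If $j=L$, all graphs are complete. The output is then $A_L$, whose radius is at least $\lambda_L=2^{L-2}opt$.

For the upper bound, consider any instance and put $r_0=opt$. As long as $\Psi$ meets $(2r_i,4r_i]$, choose $r_{i+1}$ in this intersection. Let $r$ be the last term. The relation $d(x,y)\le2r$ is then transitive, and each optimal cluster lies in one of its classes. At threshold $2r$, Stage~1 opens $\max_Y|Y\cap K|$ centers in a class $K$. This is at most the number of optimal clusters in $K$, so the run succeeds.

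It remains to bound $r$. Let $a_1\le a_2\le\cdots$ be the edge lengths of a minimum spanning tree of the optimal centers, and let $s_j=a_1+\dots+a_j$. Given a distance $D$ between two distinct optimal centers, choose $j$ with $s_{j-1}<D\le s_j$. Their tree path contains an edge of index at least $j$, and no edge on that path is longer than $D$. Hence $D\ge a_j$, and so $D\in[s_j/2,s_j]$.

Each $r_i$ with $i\ge2$ exceeds $4opt$ and differs by at most $2opt$ from such a distance $D$. It therefore lies in one of the at most $k-1$ intervals $[s_j/3,2s_j]$. The terms more than double at each step, so each interval contains at most three of them. The last index is thus at most $3k-2$, and $2r\le2\cdot4^{3k-2}opt\le2^{6k}opt$.
\end{proof}

\section{Lower Bounds for Rules with Memory}
Some limit on what a rule sees is necessary for a superconstant lower bound. A rule that reads the whole input can first compute a clustering of diameter at most $4opt$ by the algorithm of \citet{guo25}. If $\eta\ge4opt$, it can match each point to the open center of its own cluster, when there is one, and augment this to a maximum matching. It then never opens two centers in a cluster. We show that remembering only the past is not enough.

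\begin{thm}\label{thm:online}
Let $t,L\ge1$ be integers and $k=(t+4)(L+2)4^{L+2}-2$. For every online rule, there is an instance with $opt=2$ on which Alg.~\ref{alg:ls} fails at the threshold $\eta=L+3=\Theta(\log(k/t))$.
\end{thm}
\begin{proof}
Put $m=t+4$, $T=2L+4$ and $M=m2^T$. Take $M$ segments of length $L$, called \emph{legs}, glued at a common end, the \emph{hub}. The other end of a leg is its \emph{tip}. Let $\delta$ be the path distance truncated at $L$.

Each block will have a \emph{location}. Writing $q(x)$ for the location of the block of $x$, we use distances of the form
\[d(x,y)=\delta(q(x),q(y))+e(x,y),\qquad e(x,y)\in[2,4],\]
for $x\ne y$. Every symmetric choice of such values $e$ is a metric, and hence so is $d$.

Each leg starts with $L+1$ \emph{fixed} blocks, located at distances $0,1,\dots,L$ from the hub. In the rounds below, every point $x$ gets a \emph{position} $p(x)$ within $1/2$ of $q(x)$, and we set
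\[d(x,y)=\delta(p(x),p(y))+3.\]
This has the required form. The rule can learn the positions but not the blocks, so we may assign the points of a round to blocks after the rule has acted.

The first point $h$ of $P$ is unconstrained, is positioned at the hub, and belongs to a block located there. All points will be within distance $\eta$ of $h$, so Stage~1(a) opens only $h$.

\emph{The rounds.} In round $0$, the set $Y_0$ has one point at the location of each fixed block, and all legs are \emph{active}. In round $j=1,\dots,T$, pair up the active legs. For each pair, list its $2L+2$ fixed blocks from tip to tip. Give $Y_j$ one point at each of the two tips, and one at the midpoint of each two consecutive blocks in the list. This makes $2L+3$ points for the pair. Every other existing block receives a point of $Y_j$ at its location.

After the rule has processed $Y_j$, define the \emph{load} of a leg as the number of centers positioned on it, excluding the hub. In each pair, keep active only one leg of minimum load, and create an \emph{extra} block located at its tip. Assign the pair's point at this tip to the new block. Assign each midpoint to the one of its two blocks that is nearer to this tip in the list, and the point at the other tip to the remaining fixed block. Then $Y_j$ has exactly one point in each existing block.

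\emph{The load.} All distances so far are at most $\eta$, so exactly $|Y_j|$ centers are open after round $j$. For $j\ge1$, round $j$ thus opens $M_j=M/2^j$ centers and leaves $M_j$ active legs. Let $u_j$ be the average load of the active legs after round $j$. Then $u_0\le L+1$ and
\[M_ju_j\le\tfrac12\,(2M_ju_{j-1}+M_j),\qquad\text{so}\qquad u_j\le u_{j-1}+\tfrac12.\]
Hence $u_T\le L+1+T/2=T-1$. On the other hand, each of the $m$ final active legs has $T$ extra blocks. The numbers of blocks and of centers both equal $k_0=M(L+2)-m$.

\emph{The trigger.} Append a CL set $Z$ with one new point in each of these $mT$ extra blocks. Its points have $e=3$ to $h$, and $e=4$ to all other points so far and to each other. Suppose that a center $c\ne h$ is adjacent to $x\in Z$. Then $\delta(q(x),q(c))\le L-1$, so $q(c)$ lies on the leg of $x$ at distance at least $1$ from the hub. Thus $c$ counts toward the load of that leg. It follows that $Z$ has at most $m(T-1)+1$ neighbors, and at least $m-1=t+3$ centers are opened. Let $C$ be the resulting center set.

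\emph{The locks.} Create blocks $B_1,\dots,B_{t+2}$ at new locations, each at $\delta$-distance $L$ from every other location. There are now $k_0+t+2=k$ blocks, while $|C|\ge k+1$. For each $c\in C\setminus\{h\}$ and $i<i'$, append a CL pair of new points in $B_i$ and $B_{i'}$. They have $e=3$ to $h$ and $c$, and $e=4$ to all other points. Each pair can be matched to $h$ and $c$, so nothing is opened.

Lastly, give every block an unconstrained root. It has $e=2$ to the points of its block, $e=3$ to $h$ if $h$ lies in another block, and $e=4$ to all other points. The blocks form a valid clustering, so $opt=2$. Lem.~\ref{lem:lock} applies with $C_0=C$, and Stage~2 makes no swap.
\end{proof}

The same construction applies outside the framework. An \emph{online algorithm} receives the CL sets one at a time, together with all distances among the points received so far. It may open any of these points, but it never closes a center and opens at most $k$. It has ratio $\rho$ if its centers are always $(\rho\cdot opt)$-feasible for the sets received so far. When $opt$ is known and all sets are singletons, Stage~1(a) has ratio $2$.

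\begin{corollary}\label{cor:online}
With disjoint CL sets, every deterministic online algorithm has ratio $\Omega(\log k)$, even if it knows $k$ and $opt$ in advance.
\end{corollary}
\begin{proof}
Take $t=1$ and the largest $L$ with $5(L+2)4^{L+2}\le k$. Announce $opt=2$, and suppose that the algorithm stays $(L+3)$-feasible. Present $Y_0,\dots,Y_T,Z$ as above, omitting $h$. Feasibility requires at least $|Y_j|$ centers after round $j$. If equality holds in every round, the load bound applies and $Z$ forces another center. In either case, the centers outnumber the blocks at some moment. Stop there, and present far-away isolated points as new blocks until there are $k$ blocks. Then present the roots of the old blocks, so that $opt=2$. Each isolated point needs its own center, so more than $k$ centers are needed.
\end{proof}

\section{Conclusion}
We determined the limits of the matching-and-swap approach to $k$-center with disjoint CL sets. LSCKC has ratio $2^{\Theta(k)}$ rather than $2$. Better local rules and thresholds reduce this to $\Theta(k)$, and swaps of constant size cannot reduce it further. Ratio $2$ remains available through reverse dominating sets, whose exchanges have unbounded size. Our lower bounds concern deterministic rules, general metrics and a worst-case input order. We do not know whether the dependence on $t$ in Thm.~\ref{thm:lower} is tight. For online rules and constant $t$, the least multiple of $opt$ above which every threshold succeeds lies between $\Omega(\log k)$ and $2k$, and we leave this gap open.

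\begin{thebibliography}{99}
\bibitem[Arya et~al.(2001)]{arya} Arya, V.; Garg, N.; Khandekar, R.; Meyerson, A.; Munagala, K.; and Pandit, V. 2001. Local search heuristics for $k$-median and facility location problems. In \emph{STOC}.
\bibitem[Davidson and Ravi(2007)]{davidson} Davidson, I.; and Ravi, S.~S. 2007. The complexity of non-hierarchical clustering with instance and cluster level constraints. \emph{Data Mining and Knowledge Discovery}, 14.
\bibitem[Dietz and Sleator(1987)]{ds} Dietz, P.; and Sleator, D. 1987. Two algorithms for maintaining order in a list. In \emph{STOC}.
\bibitem[Gonzalez(1985)]{gonzalez} Gonzalez, T.~F. 1985. Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science}, 38.
\bibitem[Guo et~al.(2024)]{guo24} Guo, L.; Jia, C.; Liao, K.; Lu, Z.; and Xue, M. 2024. Efficient constrained $k$-center clustering with background knowledge. In \emph{AAAI}.
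\bibitem[Guo et~al.(2025)]{guo25} Guo, L.; Jia, C.; Liao, K.; Lu, Z.; and Xue, M. 2025. Near-optimal algorithms for instance-level constrained $k$-center clustering. \emph{IEEE Transactions on Neural Networks and Learning Systems}. arXiv:2401.12533.
\bibitem[Hershkowitz and Kehne(2020)]{hk} Hershkowitz, D.~E.; and Kehne, G. 2020. Reverse greedy is bad for $k$-center. \emph{Information Processing Letters}. arXiv:1810.01834.
\bibitem[Hochbaum and Shmoys(1985)]{hs} Hochbaum, D.~S.; and Shmoys, D.~B. 1985. A best possible heuristic for the $k$-center problem. \emph{Mathematics of Operations Research}, 10.
\bibitem[Hsu and Nemhauser(1979)]{hsu} Hsu, W.-L.; and Nemhauser, G.~L. 1979. Easy and hard bottleneck location problems. \emph{Discrete Applied Mathematics}, 1.
\bibitem[Jasi\'nska et~al.(2026)]{jkl} Jasi\'nska, K.; Kuszmaul, J.; and Lee, G. 2026. The semi-oblivious cup game: an imperfect information setting. arXiv:2602.18610.
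\bibitem[Jia et~al.(2026)]{jia} Jia, C.; Guo, L.; Liao, K.; Lu, Z.; Chen, C.; and Xue, J. 2026. Approximation algorithm for constrained $k$-center clustering: A local search approach. arXiv:2601.11883.
\bibitem[Wagstaff and Cardie(2000)]{wagstaff} Wagstaff, K.; and Cardie, C. 2000. Clustering with instance-level constraints. In \emph{ICML}.
\end{thebibliography}
\end{document}
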